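# One Differentially Private Stochastic Matrix for All Bounded-Memory Analyses over Polynomial Horizons

Claude

*Autonomous unpublished manuscript*

Abstract— **The publisher of a Markov chain model rarely knows which questions will be asked of it. We show that one differentially private release can serve every question that a small automaton decides by watching a trajectory of bounded expected length. Call two stochastic matrices adjacent if the logarithms of their entries differ by at most $\Delta$ in the 1-norm. Let $\epsilon\le1$, and fix any $n$-state chain and any horizon $T\ge\max\{2,n,1/\delta,\epsilon/\Delta\}$. With high probability, our $(\epsilon,\delta)$-private release gives, simultaneously, the acceptance probability of every time-homogeneous $q$-state automaton whose expected running time is at most $T$. The additive error is $1/T$, and the relative error is $q!\,O(\log T)^{q+18}\Delta/\epsilon$ whenever this is at most one. Three states suffice for reach-avoid probabilities and discounted rewards. The release and each answer take time polynomial in $T$. A further, possibly inefficient, step produces a single stochastic matrix with the same guarantee. For fixed $q$ and small $\delta$, we prove that error of order $\min\{1,(\log n)^{q-3}\Delta/\epsilon\}$ is unavoidable. Without a horizon, four states force error of order $\min\{1,n\Delta/\epsilon\}$.**

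## I. Introduction

Markov chain models of traffic, energy use, and online behavior are built from the records of individuals, and their transition probabilities can expose those individuals. Such a model is also worth sharing, because one stochastic matrix answers many questions. A planner may ask whether a driver reaches one district before another, what a route costs, or whether several places are visited in a given order. There are exponentially many such questions, and they may be chosen after the model is published.

Fallin et al. [1] posed the task of releasing a stochastic matrix with differential privacy [2] while keeping analyses of its chain accurate. Their Matrix Dirichlet Mechanism applies the mechanism of [3] independently to each row. They bound the errors in the entries and in the stationary distribution. The latter bound is linear in both the number of states $n$ and the norm of the fundamental matrix. Later work treats matrices computed from data, with bounds for the stationary distribution and an ergodicity coefficient [4], and gives near-optimal sample complexities for privately learning the rows [5].

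However, accurate rows do not make an accurate chain. Entrywise perturbation bounds lose a factor of order $n$ [6], and a gambler's ruin chain amplifies independent noise by $\sqrt n$ (see Section V). The binary tree mechanism [7], [8] prevents this accumulation for prefix sums. On general graphs polynomial error can be inherent, as it is for private all-pairs distances [9]–[11].

In this paper, we show that polylogarithmic error is attainable for every Markov chain and all analyses with bounded memory and polynomial horizon. We assume nothing about reversibility, mixing, or the transition graph. To our knowledge, no earlier release has such a guarantee, even for the family of reach-avoid probabilities. Our contributions are as follows:

- We prove that entrywise approximations of $O(\log T)$ resolvents of a chain determine the behavior of every small automaton up to horizon $T$ (Theorem 1)
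- We develop the Resolvent Mechanism, which privately releases these matrices with polylogarithmic relative error (Theorem 2)
- We obtain one private release, and one private stochastic matrix, that is accurate for all $q$-state automata with expected running time at most $T$ (Theorem 3)
- We prove that the exponent of the logarithm must grow like $q$, and that the horizon cannot be removed (Theorem 4)

Suppose that $q$ is fixed, that $T$, $1/\delta$, and $\epsilon/\Delta$ are polynomial in $n$, and that $\delta\le\epsilon/100$. Then these results identify the optimal worst-case error as $(\log n)^{q\pm O(1)}\Delta/\epsilon$, capped at a constant. The bounds are asymptotic, and we have not optimized their exponents.

Several tools come from earlier work. Lemma 1 adapts the collision and restriction argument for the coin problem, due to Brody and Verbin [12] and Steinberger [13]. Lemma 2 counts records in a random order, as in [14], and Lemma 3 is a discrete relative of the walk on spheres [15]. The derivative estimate in Lemma 4 is in the spirit of [6], [16], and Lemma 5 uses standard hypercontractive tensorization [17]. The lower bounds combine read-once amplifiers [12], [18] with reconstruction [19].

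Section II gives background and problem statements. Section III proves the perturbation bound, Section IV develops the mechanism, Section V gives lower bounds and an example, and Section VI concludes.

*Notation:* Let $[n]=\{1,\dots,n\}$, let $\mathbb 1$ be the all-ones vector, and let $\mathcal S_n$ be the set of $n\times n$ stochastic matrices. The letters $c,C$ denote positive absolute constants that may change between uses, and $x\asymp y$ means $cy\le x\le Cy$. We write $x\approx_{\alpha,\zeta}y$ if
$$x\le e^\alpha(y+\zeta)\quad\text{and}\quad y\le e^\alpha(x+\zeta),$$
and we omit $\zeta$ when it is zero. This relation is preserved by averaging, and both parameters add along a chain of such relations. Matrices are compared entrywise.

## II. Background and Problem Statements

This section defines the analyses and the privacy guarantee that we consider, and then states three problems.

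### A. Markov Chains and Monitors

**Definition 1** (Monitor)**.** A $q$-state monitor consists of an initial state in $[q]$ and matrices $M_{uv}\in\mathcal S_q$ for $u,v\in[n]$. When the chain moves from $u$ to $v$, the monitor takes a step according to $M_{uv}$. A *halting* monitor has $q\ge3$, and two of its states, accept and reject, are absorbing. For the chain $P$ started at $i$, let $\operatorname{acc}(P,M,i)$ be the probability of acceptance. Let $\tau(P,M,i)$ be the expected time until acceptance or rejection. ◊

Three states suffice to test whether the chain reaches a set $A$ before a set $B$. They also suffice to evaluate any normalized discounted reward in $[0,1]$: halt at a constant rate, and then accept with probability equal to the current reward. Visiting $k$ sets in order while avoiding another takes $k+2$ states. A monitor has no clock other than its own states.

For an $n\times n$ matrix $A$, let $A\ltimes M$ be the $nq\times nq$ matrix with blocks $A_{uv}M_{uv}$. Thus $P\ltimes M$ is the joint transition matrix of the chain and the monitor.

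### B. Resolvents and Green's Functions

For a stochastic matrix $A$, define $R_0(A)=A$ and
$$R_\ell(A)=\sum_{t\ge1}2^{-\ell}(1-2^{-\ell})^{t-1}A^t .$$
This is the transition matrix over a geometric time with mean $2^\ell$. A geometric sum of geometric times is geometric, so $R_k(R_\ell(A))=R_{k+\ell}(A)$.

Let $K$ be a substochastic matrix on a finite set $V$ with $K^t\to0$. For $U\subseteq V$, let $G_U=(I-K|_{U\times U})^{-1}$, extended by zero. For $y\in U$,
$$h_U(x,y)=G_U(x,y)/G_U(y,y)$$
is the probability, starting from $x$, of visiting $y$ before leaving $U$.

Given a linear order on $V$, let $V_a=\{v:v\preceq a\}$, $G_a=G_{V_a}$, and $h_a=h_{V_a}$. A visited state is a *record* of a trajectory if no larger state precedes its first visit. The expected number of records from $v$ is $\sum_{a\succeq v}h_a(v,a)$.

### C. Differential Privacy

**Definition 2** (Adjacency and Privacy)**.** Matrices $P,P'\in\mathcal S_n$ are $\Delta$-adjacent if they have the same support and
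$$\sum_{u,v:\,P_{uv}>0}|\log P_{uv}-\log P'_{uv}|\le\Delta .$$
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(P)\in A]\le e^\epsilon\,\mathbb P[\mathcal M(P')\in A]+\delta$ for all such pairs and all measurable $A$. ◊

In [1], a row may change by $b$ in the 1-norm, in two entries that remain at least $\eta$. Changing $r$ rows in this way is covered by $\Delta=rb/\eta$. The definition in [1] allows $r=n$, although its parallel composition argument covers only $r=1$. The event-level adjacency of [4] also changes one row.

### D. Problem Statements

**Problem 1.** *Find a short list of matrices whose approximations determine the behavior of every small monitor.*

**Problem 2.** *Release this list with differential privacy, and use it to produce a stochastic matrix that is accurate for all such monitors.*

**Problem 3.** *Determine how the error of any private release must depend on memory and horizon.*

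## III. A Perturbation Bound for All Monitors

In this section, we solve Problem 1. We use the following assumption, which is removed in Section IV-E.

**Assumption 1.** The number $N$ exceeds a large absolute constant, and every entry of $P$ is at least $1/N$. In particular, $n\le N$. ◊

Set
$$\Lambda=\log N,\qquad m=\lceil200\Lambda\rceil,\qquad \Gamma_q=q!\,(4m+2)^{q-1}.$$

### A. Products of Small Stochastic Matrices

**Lemma 1.** Let $t\le N^2$, and let $A_k,B_k\in\mathcal S_q$ satisfy $A_k\approx_\sigma B_k$ for $k\in[t]$. Then
$$A_1\cdots A_t\approx_{2\Gamma_q\sigma,\,N^{-9}}B_1\cdots B_t .$$

*Proof.* Let $\zeta=N^{-9}$. We prove the following claim for possibly rectangular stochastic matrices $A_1,\dots,A_t$ whose inner dimensions are at most $q$. Suppose $|D_k|\le A_k$ and $D_k\mathbb 1=0$. Set $A=A_1\cdots A_t$ and $D=\sum_kA_1\cdots A_{k-1}D_kA_{k+1}\cdots A_t$. Then
$$|D|\le\Gamma_q(A+\zeta).\tag{1}$$
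To deduce the lemma, interpolate geometrically between the entries of $A_k$ and $B_k$, and normalize the rows. The logarithmic derivative of each nonzero entry is at most $2\sigma$ in absolute value, and we integrate (1).

We use induction on $q$. If $q=1$, then $D_k=0$ for $k<t$, so $|D|\le A$. Now let $q\ge2$, and pad all inner dimensions to $q$ with unreachable states. The terms $k=1$ and $k=t$ contribute at most $2A$.

For $1<k<t$, let $F_k$ be a random map whose values are drawn independently from the rows of $A_k$. We view it as a zero-one matrix with mean $A_k$. Let $\kappa_k$ be the probability that $F_k$ is not injective. Partition these indices greedily into intervals, called windows, extending each window as long as its sum of $\kappa_k$ stays at most $1/4$. Each window is a singleton or has sum at most $1/4$. Any two consecutive windows have total sum above $1/4$.

*One window.* Let $A_I$ and $D_I$ be the analogues of $A$ and $D$ for a window $I$. We show that
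$$|D_I|\le qA_I.\tag{2}$$
This is clear for singletons, so suppose $\sum_{k\in I}\kappa_k\le1/4$. Given its other values, at most one value of $F_k(s)$ makes $F_k$ injective. Hence each row of $A_k$ has an entry of size at least $1-\kappa_k$. These entries lie in distinct columns, since otherwise $\kappa_k\ge9/16$. Relabel the layers so that they are diagonal. Then $|D_k(s,s)|\le\kappa_k\le\frac43\kappa_kA_k(s,s)$.

Call an off-diagonal step a jump. Expanding over paths shows that $|D_I(s,s')|/A_I(s,s')$ is at most $1/3$ plus the expected number of jumps, conditioned on the endpoints $s,s'$. At most $q-1$ jumps leave a state for the last time.

To count the other jumps, let $g_k(a)$ be the probability of ending at $s'$ from state $a$ after step $k$. The probability of never jumping is at least $3/4$, so $g_{k-1}(a)\ge\frac34g_r(a)$ for $r\ge k$. From $a$, the probability of jumping at step $k$, later returning to $a$, and ending at $s'$ is therefore at most $\frac43\kappa_kg_{k-1}(a)$. Summing over $a$ and $k$, the conditional expected number of these jumps is at most $1/3$. This proves (2).

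*Many windows.* Color the windows cyclically with $2m+1$ colors, and fix one color. Replace the matrices in all other windows by independent maps $F_k$. Let $A^*$ be the resulting product, and let $D^*$ be the sum of its derivative terms from the chosen color. Then $\mathrm E[A^*]=A$, and $\mathrm E[D^*]$ is that color's contribution to $D$.

Except with probability $te^{-m/4}$, there is a non-injective map between every two consecutive chosen windows. Such a map factors through $q-1$ states. Cutting the product at these places gives stochastic blocks with inner dimensions $q-1$, each containing one chosen window. By (2) and induction, $|D^*|\le q\Gamma_{q-1}(A^*+\zeta)$. In all cases $|D^*|\le t$, and $t^2e^{-m/4}\le\zeta$. Summing over the colors proves (1), because $2+(2m+1)(q\Gamma_{q-1}+1)\le\Gamma_q$. □

### B. Predicting a Monitor from Resolvents

Let $\hat R_0,\hat R_1,\dots$ be positive $n\times n$ matrices, and let $M$ be a monitor. Set $M^0=M$, and define $\Phi_{k+1}$ and $M^{k+1}$ by
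$$\Phi_{k+1}=\sum_{t=1}^m2^{-t}(\hat R_k\ltimes M^k)^t=\Big(\sum_{t=1}^m2^{-t}\hat R_k^{\,t}\Big)\ltimes M^{k+1}.\tag{3}$$
Thus $M^{k+1}_{ab}$ is a weighted average of products of the matrices $M^k_{uv}$ along paths from $a$ to $b$. In particular, it is stochastic. A path of length $t\le m$ has weight $2^{-t}$ times the product of its entries in $\hat R_k$.

**Theorem 1.** Let Assumption 1 hold, let $1\le\ell\le\log_2N$, and suppose $\hat R_k\approx_\sigma R_k(P)$ for all $k<\ell$. Then every $q$-state monitor satisfies
$$\Phi_\ell\approx_{C\Lambda^2\Gamma_q\sigma,\;N^{-8}}R_\ell(P\ltimes M).$$

*Proof.* Define $H_k=R_{\ell-k}\big(R_k(P)\ltimes M^k\big)$ for $0\le k\le\ell$. Then $H_0=R_\ell(P\ltimes M)$. Since $R_\ell(P)=\sum_{t\ge1}2^{-t}R_{\ell-1}(P)^t$, we also have $H_\ell\approx_{m\sigma,2^{-m}}\Phi_\ell$.

For $k<\ell$, the composition rule for resolvents gives
$$H_k=R_{\ell-k-1}\big(R_{k+1}(P)\ltimes B\big).$$
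Here $B$ is defined like $M^{k+1}$, but with $R_k(P)$ in place of $\hat R_k$ and with paths of all lengths. The total weight of the paths from $a$ to $b$ is $R_{k+1}(P)_{ab}\ge1/N$. Let $B'$ be the average over lengths at most $m$ only. Corresponding rows of $B_{ab}$ and $B'_{ab}$ are within $N2^{-m}$ in total variation, and $B'_{ab}\approx_{2m\sigma}M^{k+1}_{ab}$.

Now $H_k$ and $H_{k+1}$ describe two monitors watching the *same* chain $R_{k+1}(P)$ for the same geometric time. That time exceeds $N^2$ with probability at most $e^{-N}$. Condition on a trajectory of length at most $N^2$. What remains is a product of $q\times q$ stochastic matrices. Replacing $B$ by $B'$ changes its entries by at most $N^32^{-m}$, and Lemma 1 then allows us to replace $B'$ by $M^{k+1}$. Averaging gives
$$H_k\approx_{4m\Gamma_q\sigma,\;2N^{-9}}H_{k+1}.$$
Chaining these $\ell\le2\Lambda$ comparisons completes the proof. □

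## IV. The Resolvent Mechanism

In this section, we solve Problem 2. Unbiased noise does little harm to a chain that rarely revisits a state, as Lemma 5 will show. Sections IV-A and IV-B turn any absorbing chain into one of this kind, by letting it jump across sets of states that we call cells. Each state lies in only polylogarithmically many cells. Section IV-C privatizes one jump, Section IV-D assembles the mechanism, and Section IV-E proves the main result.

### A. Ordering the States

Consider a substochastic chain as in Section II-B, with $|V|\le2N$. We call an order *good* if every state $v$ satisfies
$$\sum_{a\succeq v}h_a(v,a)\le C\Lambda^2,\qquad\sum_{a\succeq v}h_a(a,v)\le C\Lambda^3.\tag{4}$$

**Lemma 2.** Given an oracle that estimates each $h_U(x,y)$ within an absolute constant factor, a randomized polynomial-time algorithm finds a good order with probability at least $1-N^{-9}$.

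*Proof.* We remove states one at a time, and the first state removed is the largest. For the current set $U$, let $c_U(a)=\sum_{w\in U}h_U(w,a)$. This number lies in $[1,2N]$ and cannot increase as $U$ shrinks. The score of $a$ is the least estimate of it obtained so far, clipped to $[1,2N]$. Scores never increase, and they are $\asymp c_U(a)$.

For $j=\lfloor\log_2(2N)\rfloor,\dots,0$, phase $j$ calls a state eligible if its score is at least $2^j$. It removes a uniformly random eligible state until none remains.

Fix a trajectory from $v$. A state is a record exactly when, at its removal, it lies on the initial segment of the trajectory that stays in $U$. Let $k$ count the eligible states on this segment. If the removed state is on the segment, then it is uniform among these $k$ states. The new value of $k+1$ then has mean at most $(k+1)/2$. Thus $2^{\#\text{records}}(k+1)$ is a supermartingale within each phase, and
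$$\mathrm E\big[2^{\#\text{records}}\big]\le(2N+1)^{C\Lambda}.$$
Average over the trajectory. Jensen's inequality, Markov's inequality, and a union bound over $v$ give the first bound in (4) with the stated probability.

For the second bound, consider phase $j$, with initial set $U\ni v$. Each $a\succeq v$ removed in this phase satisfies
$$2^jh_a(a,v)\le C\sum_{w\in U}h_a(w,a)h_a(a,v).$$
The summand is the probability that the chain from $w$ visits $v$ while its running maximum is $a$. This occurs for no $a\in U$ unless the chain hits $v$ before leaving $U$. If it does, then the number of such $a$ is at most the number of records of the trajectory restarted at $v$. Summing over the phase gives
$$2^j\sum_ah_a(a,v)\le C\Lambda^2c_U(v)\le C\Lambda^22^j .$$
There are $O(\Lambda)$ phases, which completes the proof. □

### B. Cells and the Jump Chain

Fix $1\le\ell\le\log_2N$ and $\lambda=2^{-\ell}$. Give each $v\in[n]$ a terminal copy $\bar v$, and set
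$$K(u,v)=(1-\lambda)P_{uv},\qquad K(u,\bar v)=\lambda P_{uv}.$$
Starting from $i$, this chain terminates at $\bar j$ with probability $R_\ell(P)_{ij}$. Earlier stages of the mechanism will supply the following information.

**Assumption 2.** Public estimates within a factor of $2$ are available for every $P_{uv}$ and for every Green's function $G_U(x,y)$ of $K$ with $x,y\in U\subseteq[n]$. ◊

Order $[n]$ by applying Lemma 2 to $K$, and let $\beta=c\Lambda^{-5}$ for a small constant $c$. The *cell* $S_a$ consists of the states $v\preceq a$ whose estimate of $h_a(v,a)$ is at least $\beta$. It contains $a$. The *jump chain* $W$ moves from $a$ to the first state that $K$ visits outside $S_a$. By the strong Markov property, $W$ and $K$ have the same terminal law.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let the order be good. Then each state lies in at most $C\Lambda^7$ cells. Moreover, $W$ returns to any initial state $u\in[n]$ with probability at most $1/2$.

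*Proof.* Members of $S_a$ have $h_a(v,a)\ge\beta/4$, so (4) gives the first claim. The other states of $V_a$ have $h_a(v,a)\le4\beta$.

Since $S_w\subseteq V_w$, the underlying chain stays in $V_a$ as long as $W$ does. Thus $h_a^W\le h_a$, where the superscript refers to $W$. It follows that $W$, started at $a$, returns to $a$ within $V_a$ with probability at most $4\beta$.

For $a\succ u$, let $r_a=h^W_a(u,a)h^W_a(a,u)$. The preceding observations give
$$r_a\le\min\{4\beta,\;h_a(u,a)h_a(a,u)\}\le2\sqrt{\beta\,h_a(u,a)h_a(a,u)}.$$
By Cauchy–Schwarz and (4), $\sum_{a\succ u}r_a\le C\sqrt{\beta\Lambda^5}\le1/4$.

Let $g_a=G^W_a(u,u)$, and let $a^-$ be the predecessor of $a$. Splitting the visits to $u$ at the first visit to $a$ gives $g_a=g_{a^-}+r_ag_a$. The probability of never returning to $u$ is therefore
$$\frac1{g_u}\prod_{a\succ u}(1-r_a)\ge1-4\beta-\frac14\ge\frac12 .\qquad\square$$

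### C. Privatizing One Jump

Fix a cell $S=S_a$. Let $V$ contain all $2n$ states, let $X=V\setminus S$, and let $J$ be $K$ with the rows in $X$ set to zero. In this subsection, Green's functions refer to $J$.

The vector $f=G_V(a,\cdot)$ is positive and satisfies $f=\mathbf 1_a+fJ$. Its restriction to $X$ is the exit law $\omega=W(a,\cdot)$. The reversed matrix $J^*(v,u)=f(u)J(u,v)/f(v)$ is substochastic, and its hitting probabilities are
$$h^*_U(x,w)=\frac{f(w)\,G_U(w,x)}{f(x)\,G_U(w,w)}.\tag{5}$$
A path of $J$ can enter $X$ only at its last step. Hence Assumption 2 gives every Green's function of $J$ within a factor of $4$. We can therefore order $V$ by applying Lemma 2 to $J^*$, and we use that order below.

Fix a noise scale $\gamma>0$, and let $\theta=m\gamma$. A *multiplier* is a random variable
$$\chi=e^\xi\big/\,\mathrm E\big[e^\xi\bigm||\xi|\le\theta\big],$$
where $\xi$ is Laplace with scale $\gamma$. We call it *bounded* if $|\xi|\le\theta$. For $\theta\le1$, a bounded multiplier has conditional mean one and satisfies $|\chi-1|\le2\theta$.

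A *pass* visits $v\in V$ in decreasing order and uses independent multipliers to compute
$$\phi_v(x)=\sum_{w\preceq v}\Big(\mathbf 1_{w=a}+\sum_{u\succ v}y_uJ(u,w)\Big)G_v(w,x),\qquad\mu_v=\phi_v(v),\qquad y_v=\chi_v\mu_v.\tag{6}$$
Write $y(X)=\sum_{v\in X}y_v$. Two independent passes $y,y'$ give the *noisy exit law*
$$\tilde\omega_v=y_v+\big(1-y(X)\big)\frac{y'_v}{y'(X)},\qquad v\in X.\tag{7}$$
If (7) has a negative entry, we use the uniform law instead.

**Lemma 4.** Let Assumptions 1 and 2 hold, let the order be good for $J^*$, and let $\theta\le c\Lambda^{-2}$.

(a) Conditioned on bounded multipliers, $\tilde\omega$ has mean $\omega$ and satisfies $|\tilde\omega-\omega|\le C\Lambda^2\theta\,\omega$.

(b) Let $y$ be the outcome of a pass on $P$ with bounded multipliers. Let $P'$ be $\Delta$-adjacent to $P$ with $\Delta\le1$, and let $\Delta_S$ be the part of the sum in Definition 2 that comes from rows in $S$. Then
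$$\sum_v\big|\log\mu_v(P,y)-\log\mu_v(P',y)\big|\le C\Lambda^3\Delta_S .$$

*Proof.* (a) If $y_u=f(u)$ for all $u\succ v$, then restricting $f=\mathbf 1_a+fJ$ to $V_v$ shows that $\phi_v=f$ on $V_v$. Since (6) is affine in $y$, induction gives $\mathrm E[y_v]=f(v)$.

Let $e_v=y_v/f(v)-1$. Then
$$\mu_v/f(v)=1+\sum_{u\succ v}\Pi(v,u)e_u,$$
where $\Pi(v,u)=f(u)\sum_wJ(u,w)G_v(w,v)/f(v)$. This is the probability that $u$ is the next record of $J^*$ started at $v$. As long as the earlier errors are at most one in absolute value,
$$|e_v|\le4\theta+\sum_{u\succ v}\Pi(v,u)|e_u|.$$
By induction, $|e_v|$ is at most $4\theta$ times the expected number of records. Thus (4) gives $|e_v|\le C\Lambda^2\theta\le1/2$. The vector (7) sums to one, and its correction term has mean zero by independence. The stated error bound, and hence nonnegativity, follow.

(b) Interpolate linearly from $P$ to $P'$ with $y$ fixed, and use a dot for the derivative. For $u\in S$, let $d_{uw}=|\dot J(u,w)|/J(u,w)$ and $d_u=\sum_wd_{uw}$. Set both to zero for $u\notin S$. The integral of $\sum_ud_u$ is $2\Delta_S$.

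We first show that, for $u,v\in U$,
$$\Big|\sum_w\dot J(u,w)G_U(w,v)\Big|\le2d_u\frac{G_U(u,v)}{G_U(u,u)}.\tag{8}$$
We may assume $u\in S$, so that row $u$ of $J$ sums to one. Let $g=G_U(\cdot,v)$ and $h=h_U(\cdot,u)$. Then $g=g^0+g(u)h$, where $g^0\ge0$ counts visits before hitting $u$. We have
$$\sum_wJ(u,w)(1-h(w))=\frac1{G_U(u,u)},\qquad\sum_wJ(u,w)g^0(w)\le\frac{g(u)}{G_U(u,u)},$$
where the inequality uses $(Jg)(u)\le g(u)$. Row $u$ of $\dot J$ sums to zero, so we may replace $g$ by $g^0-g(u)(1-h)$ on the left of (8). This proves (8).

Now $\dot G_U=G_U\dot JG_U$, and $G_U(x,u)G_U(u,v)\le G_U(u,u)G_U(x,v)$. Hence (8) gives $|\dot G_U|\le2(\sum_ud_u)G_U$. All Green's functions therefore stay within a constant factor of their values at $P$. At $P$ we have $y\asymp f$ by part (a). Consequently, $\phi_v\asymp f$ on $V_v$ throughout the interpolation.

Differentiating (6) gives
$$\dot\mu_v=\sum_{u\succ v}\sum_{w\preceq v}y_u\dot J(u,w)G_v(w,v)+\sum_{u\preceq v}\phi_v(u)\sum_w\dot J(u,w)G_v(w,v).$$
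In the first sum we use $y_uJ(u,w)G_v(w,w)\le\phi_v(w)$, and in the second we use (8). By (5),
$$\frac{|\dot\mu_v|}{\mu_v}\le C\sum_u\sum_{w\preceq v}d_{uw}\,h^*_v(v,w)+C\sum_{u\preceq v}d_u\,h^*_v(v,u),$$
where $h^*$ is evaluated at $P$. By the second bound in (4), the sum over $v$ is at most $C\Lambda^3\sum_ud_u$. Integration completes the proof. □

### D. The Mechanism and Its Privacy

The next lemma controls the combined effect of many noisy jumps. Its bound does not depend on how many there are.

**Lemma 5.** Let $\tilde\omega_1,\dots,\tilde\omega_r$ be independent random probability vectors with means $\omega_k$. Suppose $|\tilde\omega_k-\omega_k|\le\rho\,\omega_k$, where $\rho\le1/2$. Let a fixed event have probability $p$ under $\bigotimes\omega_k$ and probability $\tilde p$ under $\bigotimes\tilde\omega_k$. Then $\mathrm E[\tilde p]=p$ and $\mathrm E[\tilde p^2]\le p^{2-2\rho^2}$.

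*Proof.* The mean follows from independence. Let $\nu=1/(1-\rho^2)\le2$. Consider one coordinate and a function $g\ge0$ with $\omega g=1$, with norms taken under $\omega$. Unbiasedness gives $\mathrm E[(\tilde\omega g)^2]\le1+\rho^2\|g-1\|_1^2$. Jensen's and Pinsker's inequalities give
$$\log\|g\|_\nu\ge\frac{\nu-1}{\nu}\,\omega(g\log g)\ge\frac{\rho^2}2\|g-1\|_1^2 .$$
Thus the positive operator $g\mapsto\tilde\omega g$ is a contraction from $L^\nu$ to $L^2$. Since $\nu\le2$, Minkowski's integral inequality shows that a tensor product of such operators is also a contraction. Apply it to the indicator of the event. □

**Definition 3** (Resolvent Mechanism)**.** Fix $L\le\log_2N$, and let $\gamma=C_0\Lambda^{13}\Delta/\epsilon$ for a large constant $C_0$. Obtain $\hat R_0$ by applying an independent multiplier to each entry of $P$. Then, for $\ell=1,\dots,L-1$, do the following with $\lambda=2^{-\ell}$.

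1. For $U\subseteq[n]$, consider the two-state monitor that records whether the chain has stayed in $U$. Compute its matrix $\Phi_\ell$ from $\hat R_0,\dots,\hat R_{\ell-1}$, and let $\hat p$ be the entry for moving from $x$ to $y$ while staying in $U$. Whenever $G_U(x,y)$ is requested, estimate it by $\mathbf 1_{x=y}+(1-\lambda)\hat p/\lambda$.
2. Use these estimates to construct the cells and the order for each cell.
3. For each cell, generate $m$ groups of $m$ independent noisy exit laws.
4. For each group and each initial state $i$, simulate $N^6$ runs in which the $r$th jump from $a$ uses the group's $r$th law for $S_a$. Abandon a run if it needs more than $m$ jumps from one state.
5. Let $\hat R_\ell(i,j)$ be the median, over the groups, of the fraction of runs that end at $\bar j$. If this is below $1/N$, use $1/N$. ◊

The mechanism takes $N^{O(1)}$ operations, counting exact real arithmetic and sampling at unit cost.

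**Theorem 2.** Let $\epsilon\le1$ and $1/N\le\Delta/\epsilon\le c\Lambda^{-20}$. On matrices satisfying Assumption 1, the Resolvent Mechanism is $(\epsilon,1/N)$-differentially private. With probability at least $1-1/N$,
$$\hat R_\ell\approx_\sigma R_\ell(P)\quad\text{for all }\ell<L,\qquad\sigma=C\Lambda^{17}\Delta/\epsilon.\tag{9}$$

*Proof.* The transcript consists of $\hat R_0$, the values $y_v$ from all passes, and the randomness used for ordering and simulation. It determines the output. Fix $P$, and let $\Omega$ be the set of transcripts for which all multipliers are bounded, all orders are good, and (9) holds.

*Computing $\delta$.* Stage $0$ satisfies (9) if its multipliers are bounded. Suppose all stages before $\ell$ have succeeded. In Step 1, the true value of the entry $\hat p$ is at least $\lambda P_{xy}\ge N^{-2}$, and substituting that value gives $G_U(x,y)$ exactly. Since $C\Lambda^2\Gamma_2\sigma\le1/2$, Theorem 1 establishes Assumption 2.

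Each of the $n+1$ orders fails to be good with probability at most $N^{-9}$. Each multiplier is unbounded with probability $e^{-m}$. Fix good orders, and condition on bounded multipliers, which preserves their independence. By Lemma 4(a), the noisy exit laws satisfy Lemma 5 with $\rho=C\Lambda^2\theta\le C\Lambda^{16}\Delta/\epsilon$.

A run is a fixed function of one independent sample from each of the $nm$ laws in its group. With the true exit laws, Lemma 3 shows that it is abandoned with probability at most $n2^{-m}$. Its probability $p$ of ending at $\bar j$ is then within $n2^{-m}$ of $R_\ell(P)_{ij}$, so $p\ge1/(2N)$. By Lemma 5, the observed fraction has mean $p$ and variance at most
$$p^2\big(p^{-2\rho^2}-1\big)+N^{-6}\le C\rho^2\Lambda p^2+N^{-6}.$$
By Chebyshev's inequality, each group meets (9) for this entry with probability at least $3/4$. The median fails with probability at most $e^{-m/8}$. A union bound over all failures and stages gives $\mathbb P[\Omega]\ge1-1/N$.

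*Computing $\epsilon$.* The input is accessed only in stage $0$ and in (6). Given the earlier transcript, each released logarithm is Laplace with scale $\gamma$. Up to a fixed shift, its center is $\log P_{uv}$ or $\log\mu_v(P,y)$.

Let $P'$ be adjacent to $P$. On $\Omega$, Lemma 3 gives $\sum_a\Delta_{S_a}\le C\Lambda^7\Delta$ at each stage, and each cell has $2m^2$ passes. By Lemma 4(b), the log-likelihood ratio of $P$ to $P'$ on $\Omega$ is at most
$$\frac{\Delta+L\cdot2m^2\cdot C\Lambda^3\cdot C\Lambda^7\Delta}{\gamma}\le\epsilon .$$
The last step holds for large $C_0$, since the constants in Lemmas 2–4 do not depend on $C_0$. Together with the bound on $\mathbb P[\Omega]$, this proves privacy. □

### E. Accuracy

We now remove Assumption 1 and state the main result, which solves Problem 2.

**Theorem 3.** Fix $n\in\mathbb N$, $\Delta>0$, $\epsilon,\delta\in(0,1]$, and $T\ge\max\{2,n,1/\delta,\epsilon/\Delta\}$. Let
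$$\alpha_q=q!\,(C\log T)^{q+18}\,\Delta/\epsilon .$$
There is an $(\epsilon,\delta)$-differentially private mechanism on $\mathcal S_n$, using $T^{O(1)}$ operations, such that for every $P$ the following hold with probability at least $1-1/T$.

(a) Consider any $q$ with $\alpha_q\le1$, any halting $q$-state monitor $M$, and any $i$ with $\tau(P,M,i)\le T$. From the release one can compute, in $T^{O(1)}$ operations, a number $\hat a$ with
$$|\hat a-\operatorname{acc}(P,M,i)|\le\alpha_q\operatorname{acc}(P,M,i)+1/T.\tag{10}$$
This bound holds for all such $q,M,i$ simultaneously.

(b) For any public set $\mathcal C\subseteq\mathcal S_n$ that contains $P$, post-processing gives one matrix $\tilde P\in\mathcal C$ such that $\hat a=\operatorname{acc}(\tilde P,M,i)$ satisfies (10) for all these $q,M,i$. No running time is claimed for this step.

*Proof.* If $\alpha_3>1$, a constant output suffices. Otherwise, $T\ge\epsilon/\Delta\ge(C\log T)^{21}$, so $T$ is large. Set
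$$N=T^9,\qquad L=\lceil4\log_2T\rceil,\qquad P^\circ=(1-T^{-8})P+T^{-8}\,\mathbb 1\mathbb 1^{\mathsf T}/n .$$
The map $P\mapsto P^\circ$ preserves adjacency, and $P^\circ$ satisfies Assumption 1. Run the Resolvent Mechanism on $P^\circ$. Theorem 2 gives privacy, and we suppose that (9) holds.

Call $Q\in\mathcal S_n$ *consistent* if $R_k(Q^\circ)\approx_{2\sigma}\hat R_k$ for all $k<L$. By continuity, every matrix sufficiently close to $P$ is consistent. Let $\tilde P$ be the first consistent element of a fixed countable dense subset of $\mathcal C$. If there is none, use a fixed element of $\mathcal C$.

Fix $M$ and $i$ as in (a), and note that $\alpha_q\le1$ implies $q\le T$. Let $p_Q(A)$ be the probability under $Q$ that the monitor is in a set of states $A$ at an independent geometric time with mean $2^L$. Let $\hat p(A)$ be the corresponding sum of entries of $\Phi_L$. The chains $Q$ and $Q^\circ$ can be coupled until that time except with probability $2T^{-4}$. For every consistent $Q$, Theorem 1 therefore gives
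$$\hat p(A)\approx_{\alpha_q/4,\;3T^{-4}}p_Q(A).\tag{11}$$

Let $A_0$ be the set of non-halting states. We have $p_P(A_0)\le2^{-L}\tau(P,M,i)\le T^{-3}$. Applying (11) to $P$ and $\tilde P$ gives $p_{\tilde P}(A_0)\le CT^{-3}$. Thus, for both chains, $\operatorname{acc}(Q,M,i)$ is within $CT^{-3}$ of $p_Q(\{\text{accept}\})$. Now (11) proves (a) with $\hat a=\hat p(\{\text{accept}\})$. Using it twice proves (b), since $e^{\alpha_q/2}-1\le\alpha_q$. □

The set $\mathcal C$ can impose a known support, reversibility, or double stochasticity, the last of which was proposed as future work in [1]. The theorem also covers the stationary distribution.

**Corollary 1.** Suppose $\alpha_3\le1$ and the conclusion of Theorem 3(b) holds. Let $P$ be irreducible, with stationary distribution $\pi$ and fundamental matrix $Z=(I-P+\mathbb 1\pi^{\mathsf T})^{-1}$. Then every stationary distribution $\tilde\pi$ of $\tilde P$ satisfies
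$$\|\tilde\pi-\pi\|_1\le2\alpha_3+2(1+\|Z\|_\infty)/T .$$

*Proof.* Let $R$ and $\tilde R$ be the transition matrices of $P$ and $\tilde P$ over a geometric time with mean $T$. Three-state monitors can test membership in any set at this time, so $\|\tilde R-R\|_\infty\le2\alpha_3+2/T$. Multiplying $R(I-P)=(P-RP)/T$ by $Z$ gives $\|R-\mathbb 1\pi^{\mathsf T}\|_\infty\le2\|Z\|_\infty/T$. Finally, $\tilde\pi^{\mathsf T}=\tilde\pi^{\mathsf T}\tilde R$. □

Given a public bound on $\|Z\|_\infty$, we may take $T\ge\|Z\|_\infty\epsilon/\Delta$. The error then depends only polylogarithmically on $n$ and on that bound.

## V. Lower Bounds and an Example

This section solves Problem 3. The lower bounds apply to releases of any form.

**Theorem 4.** Let $0<\Delta\le\epsilon\le1$ and $\delta\le\epsilon/100$. Fix $q\ge3$, and let $n$ be sufficiently large in terms of $q$. Consider an $(\epsilon,\delta)$-differentially private mechanism. Suppose that, for every $P$, with probability at least $0.95$ it gives $\operatorname{acc}(P,M,1)$ within $\alpha$ for all halting $q$-state monitors with $\tau(P,M,1)\le n$. Then
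$$\alpha\ge c_q\min\{1,(\log n)^{q-3}\Delta/\epsilon\},$$
where $c_q>0$ depends only on $q$. If $q\ge4$ and the guarantee covers all monitors with $\tau<\infty$, then $\alpha\ge c\min\{1,n\Delta/\epsilon\}$.

*Proof.* Let $r=\lfloor n/3\rfloor$ and $\vartheta=\Delta/(10\epsilon)$. For $z\in\{\pm1\}^r$, the chain $P_z$ tosses $r$ coins in cyclic order. It moves from $j$ to $j^+$ with probability $\frac12+\vartheta z_j$ and to $j^-$ otherwise, and then to the next coin. Unused states lead to state $1$.

*Reconstruction.* Flipping one sign has logarithmic distance at most $10\vartheta$, so it can be done in $\lceil1/\epsilon\rceil$ adjacent steps. By group privacy, the two outputs are $(2,0.15)$-indistinguishable. For uniform $z$, any guess of $z_j$ is thus wrong with probability at least $0.85/(1+e^2)>0.1$.

Suppose every pair $z,z'$ at Hamming distance at least $r/20$ were separated by more than $2\alpha$ by a monitor that meets the time bound on all these chains. Choosing any sign vector consistent with the answers to such monitors would then give at most $r/20+0.05r=0.1r$ errors in expectation. This is impossible. It therefore suffices to separate each such pair by the claimed amounts.

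*Bounded horizon.* Let $d=q-2$ and $k=\lfloor(r/20)^{1/(2d)}\rfloor$. Build a tree of NOR gates of depth $d$. The root has $k$ children, and every other gate has $w=\lfloor(k\log k)/2\rfloor$ children. There are at most $k^{2d}$ leaves. Assign them, in order, to distinct coins on which $z$ and $z'$ differ.

A leaf is true if its coin falls on the side favored by $z'$ and an auxiliary coin succeeds. Choose the auxiliary coin so that the leaf is true with probability $1/k$ under $z$. Calibrate each non-root gate to $1/k$ in the same way, which is possible because $(1-1/k)^w\ge1/k$.

At a given level, let $x$ be the log-ratio of the probabilities of being true under $z'$ and under $z$. At the leaves, $x\ge4\vartheta$. One level higher, its absolute value is
$$w\left|\log\frac{1-e^x/k}{1-1/k}\right|\ge\frac wk|e^x-1|\ge\frac{\log k}8\min\{1,|x|\}.$$
At the root, the same calculation gives at least $\frac12\min\{1,|x|\}$. The root is true with probability at least $1/4$ under $z$. The separation is therefore at least $c\min\{1,\vartheta((\log k)/8)^{d-1}\}$.

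The state of the chain identifies the current leaf. To evaluate the tree, a monitor needs to remember only the depth of the highest unfinished non-root gate already known to be false, or that there is none. With accept and reject, this takes $d+2=q$ states. The monitor halts within $n$ steps.

*Unbounded horizon.* Use two working states to test whether, in one cycle, all coins on which $z$ and $z'$ differ fall on the side favored by $z'$. Let $p_0$ be the probability of this event under $z$. Accept if it occurs. Otherwise, reject with probability $p_0$ and continue with the remaining probability.

If the event has probability $p$, then the odds of acceptance are $p/((1-p)p_0)$. These odds lie in $[1,2]$ under $z$, and they are larger by a factor of at least $e^{\vartheta r/5}$ under $z'$. The separation is at least $c\min\{1,\vartheta r\}$. □

We close with a comparison to independent row noise. Consider fair gambler's ruin on $\{0,\dots,2r\}$, started at $r$, and apply the Matrix Dirichlet Mechanism to its support with parameter $k=r$. The log-ratios of the left and right transition probabilities are independent and symmetric, with variance asymptotic to $4/r$. Let $Y_j$ be their partial sums. By the invariance principle, the privatized winning probability satisfies
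$$\frac{\sum_{j<r}e^{Y_j}}{\sum_{j<2r}e^{Y_j}}\ \Longrightarrow\ \frac{\int_0^1e^{2B_t}\,dt}{\int_0^2e^{2B_t}\,dt},$$
where $B$ is Brownian motion. The error thus remains of constant order. Yet the noise in each entry, which is of order $r^{-1/2}$, is too small to conceal a change of size $\Delta=r^{-1/3}$. For this $\Delta$ and fixed $\epsilon,\delta$, Theorem 3 with $T=r^2$ provides privacy with error $r^{-1/3}(\log r)^{O(1)}$.

## VI. Conclusion

This paper showed that one differentially private stochastic matrix can support all bounded-memory analyses of a Markov chain over polynomial horizons. For fixed $q$ and the parameter range in Section I, the optimal worst-case overhead is $(\log n)^{q\pm O(1)}$. The proof combined a perturbation bound in terms of resolvents with a system of lightly overlapping cells that makes a chain unlikely to revisit any given state. Open questions include closing the gap between the exponents $q-3$ and $q+18$, obtaining $\delta=0$, and computing the single matrix of Theorem 3(b) efficiently.
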